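# Score and Curvature in Approximate Bayesian Computation for State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The score of an auxiliary model is used in approximate Bayesian computation (ABC) as a cheap substitute for the auxiliary maximum likelihood estimator (MLE). We determine how accurate the substitution is. At a fixed sample size $T$ the two methods can differ even at zero tolerance. We prove that score-based ABC, with a simple screen, is consistent however quickly the tolerance $\varepsilon$ vanishes, and that it selects the same draws as the MLE apart from an average fraction of order $\varepsilon+T^{-1/2}$. The term $T^{-1/2}$ is sharp: we find the exact limit of $\sqrt T$ times the total variation distance between the two posteriors. Rescaling the score by the Hessian of the simulated data removes this term. No local limit theorem is assumed, and the limiting score may have several roots. We also characterize when the score of an integrated likelihood gives consistent inference. The conditions for the joint score are verified for a linear Gaussian model and for the Heston stochastic volatility model.

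*Keywords:* Likelihood-free methods, auxiliary score, Bayesian consistency, observed information, integrated likelihood, stochastic volatility.

*JEL Classification:* C11, C15, C22

## 1 Introduction

Many state space models (SSMs) are easy to simulate but have no usable likelihood. ABC handles them by keeping the parameter draws whose simulated data resemble the observed data. Resemblance is often measured through a tractable auxiliary model, using either its MLE or its score at the MLE of the observed data (Gleim and Pigorsch, 2013; Drovandi *et al.*, 2015; Ruli *et al.*, 2016). The score is much cheaper, since it needs no optimization for each simulated series.

Martin *et al.* (2014) justify this practice in two steps. They argue that both methods are Bayesian consistent when first $T\to\infty$ and then $\varepsilon\to0$, assuming for the score that its limit has a unique root. They then argue that the two methods select the same draws as $\varepsilon\to0$. They also propose, without asymptotic theory, to treat each parameter through the score of an integrated likelihood.

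Martin *et al.* (2019) establish consistency in a joint limit. For root-$T$ statistics, the tolerance condition in their theorem for the MLE forces $\sqrt T\varepsilon\to\infty$. They give a companion result for the score and state the equivalence for large samples, without a rate. They also remark that their conditions can rarely be checked analytically. Frazier *et al.* (2018) and Li and Fearnhead (2018a,b) obtain concentration rates and limiting shapes for a fixed summary statistic. Their results for tolerances below $T^{-1/2}$ assume a local limit theorem or an Edgeworth-type bound. Wieck-Sosa and Shalizi (2026) prove consistency under exact conditioning on averages of bounded random features. None of these results quantifies the difference between the score and the MLE. The comparison is complicated by the fact that the score is not a fixed summary: its point of evaluation depends on the observed data.

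We obtain three large sample results. Theorem 1 gives consistency of the score method, with a rate, for every vanishing tolerance sequence, and bounds the fraction of draws on which the score and the MLE disagree. It covers discrete and continuous data and needs no central limit theorem. Theorem 2 identifies the leading error: using the score amounts to multiplying the prior by $e^{-\lambda'\phi}$, for an explicit vector $\lambda$. If $\lambda\ne0$, no reduction in the tolerance removes this error, but a single Newton step does. Theorem 3 shows that for the integrated score, curvature matters at first order and consistency can fail. Like the later literature, we use moment conditions that are absent from Martin *et al.* (2014).

Several tools are borrowed. The Hessian determinant linking the density of an estimator to that of its score appears in Skovgaard (1990), and a different Jacobian links ABC to indirect inference in Forneron and Ng (2018). The one-step device goes back to Le Cam (1956). The covering argument in Theorem 1 comes from kernel regression (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980), and Lemma 2 adapts the stratification method of Davydov *et al.* (1998).

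Section 2 defines the selection rules and compares them in finite samples. Section 3 contains the three theorems, and Section 4 applies the first two to specific SSMs. Section 5 concludes.

## 2 Auxiliary model-based ABC

### 2.1 Three selection rules

An SSM with parameter $\phi\in\Phi\subset\mathbb R^p$ generates a series of length $T$ with law $P_\phi$. The prior density is $\pi(\phi)$, the observed series is $y$, and ABC simulates pairs from
$$Q(d\phi,dz)=\pi(\phi)\,d\phi\,P_\phi(dz).$$
Let $\ell(z;\beta)$, for $\beta\in\mathcal B\subset\mathbb R^q$, be the auxiliary log-likelihood divided by $T$. Let $\hat\beta(z)$ be a measurable maximizer, and put
$$S=\nabla_\beta\ell,\qquad H=-\nabla^2_\beta\ell,\qquad \hat H(z)=H(z;\hat\beta(z)).$$

For positive definite $\Omega$, write $\|v\|_\Omega=(v'\Omega v)^{1/2}$. With $\beta=\hat\beta(y)$, the MLE, score and Newton rules accept a pair when the respective distance
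$$d_M=\|\hat\beta(z)-\beta\|_\Omega,\qquad d_S=\|S(z;\beta)\|_\Sigma,\qquad d_N=\|H(z;\beta)^{-1}S(z;\beta)\|_\Omega$$
is at most $\varepsilon$. The first two are the rules of Martin *et al.* (2014).

For $j\in\{M,S,N\}$, let $A_j$ be the acceptance event and $\Pi_j$ the law of $\phi$ under $Q(\cdot\mid A_j)$. We measure disagreement with the MLE rule by
$$R_j(\varepsilon)=\frac{Q(A_j\,\triangle\,A_M)}{Q(A_M)}.$$
This compares the selected draws themselves. It also bounds the total variation distance $\|\Pi_j-\Pi_M\|_{TV}=\sup_E|\Pi_j(E)-\Pi_M(E)|$.

### 2.2 Lack of finite sample equivalence

For a strictly concave auxiliary likelihood, the events $d_M=0$ and $d_S=0$ coincide. With continuous data they have probability zero, however, and the two rules approach them through neighbourhoods of different volumes.

**Proposition 1.** *Fix $T$, $\Omega$ and $\Sigma$. Let $\ell(z;\cdot)$ be twice continuously differentiable on $\mathcal B=\mathbb R^q$, with the eigenvalues of $H(z;\cdot)$ in $[\underline h(z),\bar h(z)]\subset(0,\infty)$ and $E_Q\{(1+\bar h)/\underline h\}^q<\infty$. Suppose that $(\phi,\hat\beta(z))$ has a density $p(\phi,\beta)$ under $Q$, and draw $y$ from the prior predictive law. As $\varepsilon\to0$, $\Pi_M$ and $\Pi_N$ converge to $p(\phi\mid\hat\beta(y))$, whereas $\Pi_S$ converges to the density proportional to*
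$$p(\phi\mid\hat\beta(y))\,J(\phi,\hat\beta(y)),\qquad J(\phi,\beta)=E\big[1/\det\hat H(z)\;\big|\;\phi,\ \hat\beta(z)=\beta\big].$$
*The convergence is in total variation, in probability.*

*Proof.* Put $v=(\hat\beta(z)-\beta)/\varepsilon$. Then $S(z;\beta)/\varepsilon=\bar Hv$, where $\bar H$ is the average of $H$ between $\beta$ and $\hat\beta(z)$. The acceptance indicator therefore converges for almost every $v$ to a kernel $k_z(v)$. This kernel is $1\{\|\hat Hv\|_\Sigma\le1\}$ for rule $S$ and $1\{\|v\|_\Omega\le1\}$ for the other two. All indicators vanish when $\|v\|>C(1+\bar h)/\underline h$, so the convergence holds in $L^1(Q\otimes dv)$.

Hence $\varepsilon^{-q}\pi(\phi)P_\phi(\text{accept at }\beta)$ differs by $o(1)$ in $L^1(d\phi\,d\beta)$ from
$$\pi(\phi)\,E_\phi\big[\varepsilon^{-q}k_z\{(\hat\beta(z)-\beta)/\varepsilon\}\big].$$
If $z\mapsto k_z$ takes finitely many values, this is a finite sum of convolutions with approximate identities. It then converges in $L^1$ to $p(\phi,\beta)E[\int k_z\mid\phi,\hat\beta=\beta]$. Both expressions are linear contractions of $k\in L^1(Q\otimes dv)$, so the convergence extends to general $k$ by approximation. Finally, $\int k_z$ is proportional to $1/\det\hat H$ for rule $S$ and is constant otherwise. Normalizing in $\phi$ gives the result. ∎

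The score and the MLE are thus equivalent at zero tolerance exactly when $J(\cdot,\hat\beta(y))$ is constant almost everywhere under the posterior. This holds for a full exponential family, where $\hat H$ is a function of $\hat\beta$, but it fails in simple cases.

For example, let the states $x_t$ be independent $\mathcal N(0,e^\phi)$, and observe $(x_t,\phi x_t+e_t)$ with standard normal errors. Take $T\ge3$ and a compactly supported prior. As the auxiliary model, regress the second coordinate on the first with unit error variance. Given $\phi$ and $\hat\beta=\beta$, the variable $T\hat H=\sum x_t^2$ is gamma with shape $(T+1)/2$ and rate $\{e^{-\phi}+(\beta-\phi)^2\}/2$. Therefore
$$J(\phi,\beta)=\frac{T}{T-1}\{e^{-\phi}+(\beta-\phi)^2\}.$$

## 3 Large sample properties of the score

### 3.1 Conditions and preliminaries

We now drop concavity. Let $\Phi$ be compact, with the true value $\phi_0$ in its interior. Let the prior density be bounded, and continuous and positive at $\phi_0$. Let $\mathcal B$ be a compact box and $\ell(z;\cdot)\in C^3(\mathcal B)$, where the $C^k$ norm is the largest supremum norm among derivatives of order at most $k$. Write $m_\phi$ for the law of $\hat\beta(z)$ under $P_\phi$. Statements in probability about ABC refer to $y\sim P_{\phi_0}$.

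**(A1)** There are a Lipschitz map $\phi\mapsto\ell_\infty(\phi;\cdot)\in C^3(\mathcal B)$ and a number $\kappa>\max(p+1,q)$ such that
$$\Delta=1+\sqrt T\,\|\ell(z;\cdot)-\ell_\infty(\phi;\cdot)\|_{C^3}\quad\text{satisfies}\quad\sup_{T,\phi}E_\phi\Delta^\kappa<\infty.$$

**(A2)** Each $\ell_\infty(\phi;\cdot)$ has a unique maximizer $b(\phi)$. It is interior, and $H_\phi=-\nabla^2\ell_\infty(\phi;b(\phi))$ is positive definite.

**(A3)** With $\beta_0=b(\phi_0)$, we have $b(\phi)\ne\beta_0$ for $\phi\ne\phi_0$. The map $b$ is differentiable at $\phi_0$, with Jacobian $G$ of rank $p$.

**(A4)** $\limsup_T\|m_{\phi_0+h/\sqrt T}-m_{\phi_0}\|_{TV}\to0$ as $h\to0$.

Condition (A4) holds if the initial, transition and measurement laws at $\phi_0$ and $\phi$ have expected Kullback–Leibler divergences $O(\|\phi-\phi_0\|^2)$, uniformly in time. This follows from the chain rule and Pinsker's inequality for the joint law of states and observations.

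An unmodified score rule can accept a series for which $\beta$ is a spurious stationary point, or whose auxiliary likelihood is flat. To exclude these, put $\Lambda=\log T$ and let $\mathcal G\subset\mathcal B$ be a finite set within $1/\Lambda$ of every point of $\mathcal B$. From now on, rules $S$ and $N$ also require the *screen*
$$\Lambda^{-1}I\preceq H(z;\beta)\preceq\Lambda I,\qquad \ell(z;\beta)\ge\max_{\mathcal G}\ell(z;\cdot)-\Lambda^{-1}-\varepsilon.\tag{1}$$
Neither the screen nor the Newton step need be computed unless the score is already of order $\Lambda\varepsilon$ or less. Corollary 1 states when the screen can be omitted.

Let $\varepsilon_T>0$ be any sequence tending to zero. Put $H_0=H_{\phi_0}$ and
$$s_T=\varepsilon_T+T^{-1/2},\qquad \zeta_T=(\log T)^{3q}\,T^{(p-\kappa)/2}=o(T^{-1/2}).$$
Positive constants $c$ and $C$ may change from line to line and may depend on the number $K$ below.

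**Lemma 1.** *Assume (A1)–(A3) and fix $K$. Consider points $\beta$ in $B_K=\{\|\beta-\beta_0\|\le K/\sqrt T\}$, tolerances in $[\varepsilon_T,2\varepsilon_T]$, and weighting matrices with eigenvalues in $[1/K,K]$. Call $(\phi,z)$ regular if $\Delta\le\eta\sqrt T$. For a small fixed $\eta>0$ and all large $T$, the following hold uniformly.*

*(i) Every pair satisfies $\|\hat\beta(z)-b(\phi)\|\le C\Delta/\sqrt T$. If $\hat\beta(z)-\beta=O(\varepsilon_T)$, then $\|\phi-\phi_0\|+\|\hat H-H_0\|\le Cs_T\Delta$.*

*(ii) For a regular pair, $cI\preceq\hat H\preceq CI$, and acceptance by any rule implies $\|\hat\beta(z)-\beta\|\le C\varepsilon_T$. Conversely, a regular pair with $\hat\beta(z)-\beta=O(\varepsilon_T)$ passes the screen and satisfies*
$$S(z;\beta)=\hat H(\hat\beta(z)-\beta)+O(\varepsilon_T^2),\qquad H(z;\beta)^{-1}S(z;\beta)=\hat\beta(z)-\beta+O(\varepsilon_T^2).\tag{2}$$

*(iii) The points $\beta$ at which $z$ can be accepted lie in a set $\Gamma(z)$ covered by $n(z)$ balls of radius $\varepsilon_T$, where $E_Q[n(z);\text{ irregular}]\le CT^{-p/2}\zeta_T$.*

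*Proof.* (i) By compactness, (A2) and (A3), the map $b$ is continuous and
$$\ell_\infty(\phi;b(\phi))-\ell_\infty(\phi;\beta')\ge c\|\beta'-b(\phi)\|^2,\qquad\|b(\phi)-\beta_0\|\ge c\|\phi-\phi_0\|\tag{3}$$
for all $\phi$ and $\beta'\in\mathcal B$. At $\beta'=\hat\beta(z)$, the first left-hand side is at most the increment of $\ell-\ell_\infty$ from $b(\phi)$ to $\hat\beta(z)$. That increment is at most $C\Delta T^{-1/2}\|\hat\beta(z)-b(\phi)\|$, which proves the first claim. The second follows from (3) and
$$\|\hat H-H_0\|\le C\big(\Delta/\sqrt T+\|\phi-\phi_0\|+\|\hat\beta(z)-\beta_0\|\big).\tag{4}$$

(ii) Choose balls $U_\phi$ of a common radius about $b(\phi)$, bounded away from the boundary of $\mathcal B$, on which $-\nabla^2\ell_\infty(\phi;\cdot)$ is uniformly positive definite. For small $\eta$, a regular pair has $\hat\beta(z)\in U_\phi$ and $cI\preceq H\preceq CI$ on $U_\phi$.

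If the pair passes the screen, then $\ell_\infty(\phi;b(\phi))-\ell_\infty(\phi;\beta)\le2\eta+o(1)$. By (3), $\beta\in U_\phi$. Thus $S(z;\beta)=\bar H(\hat\beta(z)-\beta)$ with $cI\preceq\bar H\preceq CI$, and acceptance gives $\|\hat\beta(z)-\beta\|\le C\varepsilon_T$.

For the converse, regular pairs have bounded third derivatives. Taylor expansion gives (2), together with $H(z;\beta)=\hat H+O(\varepsilon_T)$ and $\ell(z;\beta)\ge\max\ell(z;\cdot)-C\varepsilon_T^2$. These imply (1).

(iii) Let $\Gamma(z)$ be the union of the ball of radius $C\varepsilon_T$ about $\hat\beta(z)$ and the set
$$\{\beta:\ H(z;\beta)\succeq\Lambda^{-1}I,\ \|S(z;\beta)\|\le C\Lambda\varepsilon_T\}.$$
With $D=1+\|\ell(z;\cdot)\|_{C^3}$, divide $\mathcal B$ into at most $C(D\Lambda)^q$ boxes, on each of which $H$ varies by at most $1/(2\Lambda)$. On a box that meets the displayed set, $H\succeq I/(2\Lambda)$, so that
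$$\|S(z;\beta)-S(z;\beta')\|\ge\|\beta-\beta'\|/(2\Lambda).$$
The part of the set in that box has diameter at most $C\Lambda^2\varepsilon_T$. We may therefore take $n(z)\le CD^q\Lambda^{3q}$. Irregular pairs have $D\le C\Delta/\sqrt T$, so (A1) gives $E_Q[D^q;\text{ irregular}]\le CT^{-\kappa/2}$. ∎

We shall also use Markov's inequality in the form
$$E_\phi[\Delta^i;\ \|h\|\le C\Delta]\le C(1+\|h\|)^{i-\kappa},\qquad i=0,1.\tag{5}$$
Both bounds are integrable over $h\in\mathbb R^p$.

### 3.2 Consistency and agreement at every tolerance

**Theorem 1.** *Assume (A1)–(A4). The weighting matrices may depend on $y$, subject to $\|\Sigma\|+\|\Sigma^{-1}\|=O_P(1)$ and $\Omega=H_0\Sigma H_0+O_P(T^{-1/2})$. Let $\varepsilon_T\to0$ at any speed.*

*(a) At tolerance $\varepsilon_T$, for each of the three rules and every $M_T\to\infty$,*
$$\Pi_j\big(\|\phi-\phi_0\|>M_T(\varepsilon_T+T^{-1/2})\big)=o_P(1).$$

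*(b) The disagreement with the MLE rule satisfies*
$$\frac1{\varepsilon_T}\int_{\varepsilon_T}^{2\varepsilon_T}R_S(\varepsilon)\,d\varepsilon=O_P(\varepsilon_T+T^{-1/2}),\qquad\frac1{\varepsilon_T}\int_{\varepsilon_T}^{2\varepsilon_T}R_N(\varepsilon)\,d\varepsilon=O_P(\varepsilon_T+\zeta_T).$$

By (4), the choice $\Omega=\hat H(y)\Sigma\hat H(y)$ is admissible. The average in (b) allows for discrete data, where an atom of $\hat\beta(z)$ may lie on the boundary of one particular acceptance region.

*Proof.* It suffices to fix $K$ and work on the event that $\hat\beta(y)\in B_K$, both matrices have eigenvalues in $[1/K,K]$, and $\|\Omega-H_0\Sigma H_0\|\le K/\sqrt T$. By Lemma 1(ii), we can choose $\theta=c\varepsilon_T$ so that every rule accepts every regular pair with $\|\hat\beta(z)-\beta\|\le\theta$. Let $B(\beta)$ be the closed ball of radius $\theta$ about $\beta$, and put
$$B_y=B(\hat\beta(y)),\qquad m_0=m_{\phi_0},\qquad\bar m=\int m_\phi\,\pi(\phi)\,d\phi,\qquad\tilde m(d\beta)=\frac{m_0(d\beta)}{m_0(B(\beta))}.$$
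A set of diameter at most $\theta$ is contained in $B(\beta)$ for each of its points $\beta$, so its $\tilde m$-mass is at most one. Consequently, balls of radius $O(\varepsilon_T)$ have bounded $\tilde m$-mass.

*Step 1: the acceptance probability.* We show that
$$s_T^p\,m_0(B_y)/\bar m(B_y)=O_P(1).\tag{6}$$
Passing to subsequences, assume that $\sqrt T\varepsilon_T$ either diverges or is bounded. If it diverges, Lemma 1(i) and (A3) give $m_\phi(B_y)\ge1/2$ for $\|\phi-\phi_0\|\le c\varepsilon_T$. Then $\bar m(B_y)\ge cs_T^p$, which implies (6).

If it is bounded, let $m^\tau$ be the uniform average of $m_{\phi_0+h/\sqrt T}$ over $\|h\|\le\tau$. Then $\bar m\ge c\tau^ps_T^pm^\tau$. By Fubini's theorem,
$$E_{\phi_0}\frac{|m^\tau-m_0|(B_y)}{m_0(B_y)}=\int\tilde m(B(v))\,|m^\tau-m_0|(dv)\le C\|m^\tau-m_0\|_{TV}.$$
By (A4) and Fatou's lemma, the upper limit of the right side tends to zero with $\tau$. For small $\tau$ we thus have $m^\tau(B_y)\ge m_0(B_y)/2$ with probability close to one, which proves (6).

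*Step 2: a transfer bound.* For $F(\phi,z;\beta)\ge0$, the variable $E_QF(\phi,z;\hat\beta(y))/m_0(B_y)$ has mean $E_Q\int F\,d\tilde m$. Together with (6), this gives
$$\frac{E_QF(\phi,z;\hat\beta(y))}{\bar m(B_y)}=O_P\Big(s_T^{-p}\,E_Q\!\int F\,d\tilde m\Big).\tag{7}$$
Take $F=1\{\text{irregular},\ \beta\in\Gamma(z)\}$. By Lemma 1(iii), the irregular pairs that can be accepted, or that have $\hat\beta(z)\in B_y$, have mass $O_P(\zeta_T)\,\bar m(B_y)$. In particular, $Q(A_j)\ge(1-o_P(1))\bar m(B_y)$ for each rule, uniformly over tolerances in $[\varepsilon_T,2\varepsilon_T]$.

*Step 3: regular pairs.* Put $h=(\phi-\phi_0)/s_T$. Every accepted regular pair belongs to
$$\mathcal A=\{\|\hat\beta(z)-\beta\|\le C\varepsilon_T,\ \|h\|\le C\Delta\}.$$
For $F=1_{\mathcal A}1\{\|h\|>M_T\}$, the right side of (7) is $o_P(1)$ by (5). This proves (a).

If rules $j$ and $M$ disagree on a regular pair, that pair lies in $\mathcal A$ and passes the screen. The tolerance must then lie between $d_j$ and $d_M$. Lemma 1(i) and (2) give
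$$|d_S-d_M|\le C\varepsilon_Ts_T\Delta,\qquad|d_N-d_M|\le C\varepsilon_T^2.$$
The proportion of tolerances in $[\varepsilon_T,2\varepsilon_T]$ at which the rules disagree is therefore at most $Cs_T\Delta$ for $S$, and at most $C\varepsilon_T$ for $N$. Apply (7) and (5) to $F=\Delta1_{\mathcal A}$, and add the irregular contribution. This proves (b). ∎

### 3.3 The exact cost of using the score

Define
$$Z=\sqrt T(\hat\beta(z)-\beta_0),\qquad\Xi=\sqrt T\,H_0^{-1}(\hat H(z)-H_0).$$
The next two conditions are imposed for each fixed $h\in\mathbb R^p$, with $\phi_T=\phi_0+h/\sqrt T$.

**(A5)** Under $P_{\phi_T}$, $(Z,\Xi)$ converges in distribution to a Gaussian limit. In that limit $EZ=Gh$, $E\operatorname{tr}\Xi=g'h$, $\operatorname{var}Z=V$ and $\operatorname{cov}(Z,\operatorname{tr}\Xi)=w$, where $g$, $V$ and $w$ do not depend on $h$.

**(A6)** There is a jointly measurable family of random series $z(u)$, indexed by $u\in\mathbb R^q$ with $\|u\|\le1$, such that:

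- $z(0)\sim P_{\phi_T}$, and the laws of $z(u)$ and $z(0)$ are within $C\|u\|$ in total variation;
- the map $u\mapsto\ell(z(u);\cdot)\in C^2(\mathcal B)$ is continuously differentiable;
- $\sqrt T\,\nabla_u\ell(z(u);\cdot)$ converges in probability in $C^2$, uniformly in $u$, to a non-random map $a(\cdot)$ whose Jacobian at $\beta_0$ is nonsingular.

The family in (A6) is used only in the proof. When $q=p$, a natural choice is to simulate at $\phi_T+u/\sqrt T$ with common random numbers. The first requirement then follows from the Kullback–Leibler bound mentioned after (A4). The others are differentiability conditions of the kind used in indirect inference (Gouriéroux *et al.*, 1993).

**Lemma 2.** *Under (A1)–(A3), (A5) and (A6), $V$ is nonsingular. For each $h$ and each Lipschitz function $\chi$ with values in $[0,1]$, the measure $\nu_T=E_{\phi_T}[\chi(\Xi);\,Z\in\cdot\,]$ converges in total variation to its counterpart $\nu$ in the Gaussian limit. In particular, (A4) holds.*

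*Proof.* Uniformly in $u$, $\ell(z(u);\cdot)$ tends in probability to $\ell_\infty(\phi_0;\cdot)$ in $C^2$. With probability tending to one, all these functions therefore have unique nondegenerate maximizers near $\beta_0$. The implicit function theorem gives
$$\nabla_uZ(u)\to A=H_0^{-1}\nabla a(\beta_0)'$$
uniformly, in probability. The derivative bounds in (A1) and (A6) also give $\|\Xi(u)-\Xi(0)\|\le C\|u\|$ for all $u$, with probability tending to one.

Let $U$ be independent of the family and uniform on the ball of radius $\tau\le1$. Let $\upsilon$ be the law of $AU$. Replacing $z(0)$ by $z(U)$ changes $\nu_T$ by at most $C\tau$. Replacing $\chi(\Xi(U))$ by $\chi(\Xi(0))$ then costs $C\tau+o(1)$.

Now condition on the family. When $\nabla_uZ$ is uniformly close to $A$, the map $u\mapsto Z(u)-Z(0)$ is injective. By change of variables, $Z(U)-Z(0)$ has density at most $1+o(1)$ times the constant density of $\upsilon$, and its support lies within $o(1)$ of that of $\upsilon$. Its law is thus within $o(1)$ of $\upsilon$ in total variation. It follows that
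$$\limsup_T\|\nu_T-\nu_T*\upsilon\|_{TV}\le C\tau.$$

Weak convergence of $\nu_T$ implies almost everywhere convergence of the densities of $\nu_T*\upsilon$. By Scheffé's lemma, $\nu_T*\upsilon\to\nu*\upsilon$ in total variation. Lower semicontinuity gives $\|\nu-\nu*\upsilon\|_{TV}\le C\tau$. Letting $\tau\to0$ shows that $\nu_T\to\nu$ in total variation and that $\nu$ is absolutely continuous. The remaining claims follow on taking $\chi=1$. ∎

Put
$$\mathcal I=G'V^{-1}G,\qquad\lambda=g-G'V^{-1}w,\qquad\hat\phi=\phi_0+\mathcal I^{-1}G'V^{-1}(\hat\beta(y)-\beta_0).$$
Let $\Pi_M^\lambda$ be the posterior produced by the MLE rule under the prior proportional to $\pi(\phi)e^{-\lambda'\phi}$.

**Theorem 2.** *Assume (A1)–(A3), (A5) and (A6). Fix $\Sigma$, let $\Omega=H_0\Sigma H_0$, and use any positive tolerances $\varepsilon_T=o(T^{-1/2})$.*

*(a) All three posteriors are within $o_P(1)$ of $\mathcal N(\hat\phi,\mathcal I^{-1}/T)$ in total variation.*

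*(b) Without averaging, $R_S(\varepsilon_T)=O_P(T^{-1/2})$ and $R_N(\varepsilon_T)=O_P(\varepsilon_T+\zeta_T)$.*

*(c) In probability,*
$$\sqrt T\,\|\Pi_S-\Pi^\lambda_M\|_{TV}\to0\qquad\text{and}\qquad\sqrt T\,\|\Pi_S-\Pi_M\|_{TV}\to\Big(\frac{\lambda'\mathcal I^{-1}\lambda}{2\pi}\Big)^{1/2}.$$

*Proof.* Use the coordinates $h=\sqrt T(\phi-\phi_0)$ and $x=\sqrt T(\beta-\beta_0)$. Put $r=\sqrt T\varepsilon_T\to0$ and $\mathcal E=\{v:\|v\|_\Omega\le r\}$, with volume $|\mathcal E|$. Define
$$f_j(h,x)=\frac{\pi(\phi)}{\pi(\phi_0)\,|\mathcal E|}\,P_\phi(\text{rule }j\text{ accepts at }\beta),$$
taken as zero for $\phi\notin\Phi$. The density of $h$ under $\Pi_j$ is proportional to $f_j(h,X)$, where $X=\sqrt T(\hat\beta(y)-\beta_0)$.

By Lemma 2, $X$ converges in total variation to a law with bounded density. So if a nonnegative function of $x$ has integral $O(a_T)$ over every ball $\|x\|\le K$, its value at $X$ is $O_P(a_T)$, and similarly for $o(a_T)$. We may therefore work in $L^1(\mathbb R^p\times\{\|x\|\le K\})$.

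*Step 1: the first-order limit.* Let $f(h,\cdot)$ be the $\mathcal N(Gh,V)$ density. Apart from the prior ratio, $f_M(h,\cdot)$ is the law of $Z$ convolved with the uniform density on $\mathcal E$. Lemma 2 gives $f_M(h,\cdot)\to f(h,\cdot)$ in $L^1$ for each $h$. By Lemma 1(i) and (5),
$$\int_{\|x\|\le K}f_M(h,x)\,dx\le C(1+\|h\|)^{-\kappa}.\tag{8}$$
Hence $f_M\to f$ in $L^1$. The integral $\int f(h,x)\,dh$ is positive and continuous in $x$, so normalization proves (a) for rule $M$.

*Step 2: disagreement.* By Lemma 1(iii), irregular pairs contribute $O(\zeta_T)$ to each $f_j$ in $L^1$. A regular pair can be accepted only if $\|h\|+\|\Xi\|\le C\Delta$. With $v=Z-x$, equation (2) shows that rules $M$, $N$ and $S$ accept it when, respectively,
$$v\in\mathcal E,\qquad v+O(r\varepsilon_T)\in\mathcal E,\qquad(I+\Xi/\sqrt T)v+O(r\varepsilon_T)\in\mathcal E.\tag{9}$$
The set of $x$ at which $N$ and $M$ disagree thus has volume at most $C\varepsilon_T|\mathcal E|$. For $S$ and $M$ the bound is $C(\varepsilon_T+\Delta/\sqrt T)|\mathcal E|$. Integrate over pairs using (5), and use Step 1 for the denominator. This proves (b), and with it the rest of (a).

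*Step 3: the second-order limit.* We claim that
$$\sqrt T(f_S-f_M)\to-(\lambda'h+w'V^{-1}x)\,f(h,x)\quad\text{in }L^1.\tag{10}$$
Irregular pairs are negligible, since $\sqrt T\zeta_T\to0$. By Step 2, the absolute contribution of regular pairs, integrated over $x$, is at most $C(1+\|h\|)^{1-\kappa}$. It is therefore enough to fix $h$.

For a matrix $\xi$, define the signed kernel
$$k_\xi(v)=\frac{\sqrt T}{|\mathcal E|}\Big[1\{(I+\xi/\sqrt T)v\in\mathcal E\}-1\{v\in\mathcal E\}\Big].$$
Consider matrices for which $I+\xi/\sqrt T$ and its inverse are bounded. Their kernels are supported in $\|v\|\le Cr$, and comparison of the ellipsoids gives $\|k_\xi-k_{\xi'}\|_1\le C\|\xi-\xi'\|$, with $k_0=0$. For fixed $\xi$,
$$\int k_\xi=\sqrt T\big\{\det(I+\xi/\sqrt T)^{-1}-1\big\}\to-\operatorname{tr}\xi.$$
By (9), the regular part of the left side of (10) equals $E_\phi[k_\Xi(Z-x);\text{ regular}]$, up to $o(1)$ in $L^1(dx)$.

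Given $\tau>0$, choose finitely many nonnegative Lipschitz functions $\chi_i$, each supported within $\tau$ of a matrix $\xi_i$. Choose them so that their sum is at most one, and equals one when $\|\xi\|\le1/\tau$. Inequality (4) gives $\|\Xi\|\le C\Delta$ for fixed $h$, so $E_\phi\|\Xi\|^2$ is bounded. We can therefore replace the preceding expectation by
$$\sum_iE_\phi\big[\chi_i(\Xi)\,k_{\xi_i}(Z-x)\big],$$
with error at most $C\tau+o(1)$ in $L^1(dx)$.

By Lemma 2 and the continuity of translation in $L^1$, the $i$th term converges to
$$-\operatorname{tr}\xi_i\;E[\chi_i(\Xi)\mid Z=x]\,f(h,x),$$
where the expectation is taken in the Gaussian limit. Let $\tau\to0$. Claim (10) follows, because
$$E[\operatorname{tr}\Xi\mid Z=x]=g'h+w'V^{-1}(x-Gh)=\lambda'h+w'V^{-1}x.$$

*Step 4: normalization.* Let $p_j$ be the normalized version of $f_j(\cdot,X)$. Let $p_\infty$ be the $\mathcal N(\hat h,\mathcal I^{-1})$ density, where $\hat h=\sqrt T(\hat\phi-\phi_0)$. Step 1 and (10) give
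$$\int\big|\sqrt T(p_S-p_M)+\lambda'(h-\hat h)\,p_\infty\big|\,dh=o_P(1).\tag{11}$$
Since $\frac12\int|\lambda'(h-\hat h)|\,p_\infty\,dh=(\lambda'\mathcal I^{-1}\lambda/2\pi)^{1/2}$, the second limit in (c) follows.

By (8) and the compactness of $\Phi$, we also have $\sqrt T(e^{-\lambda'h/\sqrt T}-1)f_M\to-\lambda'h\,f$ in $L^1$. The density of $\Pi_M^\lambda$ therefore satisfies (11) in place of $p_S$. This proves the first limit. ∎

**Corollary 1.** *Suppose that*
$$\nabla_\beta\ell_\infty(\phi;\beta_0)\ne0\quad\text{for all }\phi\ne\phi_0,\tag{R}$$
*and that $(\sqrt T\varepsilon_T)^q\,T^{(\kappa-p-1)/2}\to\infty$. Then every statement about rule $S$ in Theorems 1 and 2 holds without the screen. If (A1) holds for all $\kappa$, this covers every tolerance sequence bounded below by a power of $1/T$.*

*Proof.* The screen was used twice. In Lemma 1(ii) it placed $\beta$ in $U_\phi$. Without it, acceptance of a regular pair gives $\|\nabla\ell_\infty(\phi;\beta_0)\|\le C\eta+o(1)$. For small $\eta$, (R) and compactness again give $\beta\in U_\phi$.

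In Lemma 1(iii), we may instead take $\Gamma(z)=B_K$ and $n(z)\le C\{1+(\sqrt T\varepsilon_T)^{-q}\}$. Then $T^{p/2}E_Q[n(z);\text{ irregular}]=o(T^{-1/2})$, which is all that the statements about rule $S$ require. ∎

Condition (R) follows from (A3) and the unique-root assumption of Martin *et al.* (2014), so the corollary applies to their algorithm unchanged.

The vector $\lambda$ is tied to sufficiency. Suppose that the true model is locally asymptotically normal, with a central sequence that is asymptotically jointly Gaussian with $(Z,\Xi)$. By Le Cam's third lemma, $\lambda$ is the covariance between $\operatorname{tr}\Xi$ and the residual from regressing the central sequence on $Z$. It vanishes when the auxiliary MLE is asymptotically sufficient.

### 3.4 The score of an integrated likelihood

Let $p,q\ge2$. To make inference on $\phi_1$ with a scalar statistic, Martin *et al.* (2014) use
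$$\bar\ell(z;\beta_1)=T^{-1}\log\int e^{T\ell(z;\beta)}\,d\beta_2\cdots d\beta_q.$$
Write $\bar S$ for its derivative and $\tilde\beta_1(z)$ for its maximizer. Put
$$\mathcal M=\{\phi:\ b_1(\phi)=b_1(\phi_0),\ \pi(\phi)>0\},\qquad k(\phi)=(H_\phi^{-1})_{11}.$$
We consider the favourable case in which concavity excludes spurious roots.

**Theorem 3.** *Assume (A1) and (A2), with $\nabla^2_\beta\ell_\infty$ negative definite throughout $\Phi\times\mathcal B$. Let the prior density be continuous on $\mathbb R^p$, and let $b_1$ be continuously differentiable near $\Phi$, with nonvanishing gradient. Suppose that whenever $\phi_T\to\phi\in\mathcal M$, the law of $\sqrt T(\hat\beta_1-b_1(\phi_T))$ under $P_{\phi_T}$ tends to $\mathcal N(0,v(\phi))$, with $v(\phi)>0$.*

*Fix $r>0$, and accept when $|\bar S(z;\tilde\beta_1(y))|\le r/\sqrt T$. Then the ABC law of $\big(\phi,\sqrt T\{b_1(\phi)-\tilde\beta_1(y)\}\big)$ converges weakly, in probability, to the law of*
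$$\big(\phi^*,\ v(\phi^*)^{1/2}W+r\,k(\phi^*)\,U\big).$$
*Here $W$ is standard normal, $U$ is uniform on $[-1,1]$, and $\phi^*$ has density proportional to $\pi(\phi)k(\phi)/\|\nabla b_1(\phi)\|$ with respect to surface measure on $\mathcal M$. The three are independent.*

*Proof.* For small $\eta$, regular pairs have $cI\preceq H\preceq CI$ throughout $\mathcal B$, and $\hat\beta(z)$ is bounded away from the boundary. Put $\beta=\hat\beta(z)+e/\sqrt T$. Then
$$T\{\ell(z;\beta)-\ell(z;\hat\beta)\}\le-c\|e\|^2,\qquad|\sqrt T\,\partial_1\ell(z;\beta)|\le C\|e\|.$$
For bounded $e$, the log-likelihood difference is $-e'\hat He/2+o(1)$ and the scaled derivative is $-(\hat He)_1+o(1)$. Now $\bar S$ is the average of $\partial_1\ell$ with weights proportional to $e^{T\ell}$. Dominated convergence and Gaussian integration give
$$\sqrt T\,\bar S(z;\beta_1)=-e_1/(\hat H^{-1})_{11}+o(1),\tag{12}$$
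uniformly over regular pairs and bounded $e_1$.

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $\bar S$ is monotone. By (12), acceptance of a regular pair therefore implies $|e_1|\le C$, and $\tilde\beta_1=\hat\beta_1+o(T^{-1/2})$. In particular, $\tilde\beta_1(y)\to b_1(\phi_0)$ in probability. We may thus replace $\tilde\beta_1(y)$ by an arbitrary non-random sequence $t_T\to b_1(\phi_0)$.

Put $u=\sqrt T(b_1(\phi)-t_T)$. The first bound of Lemma 1(i), which does not use (A3), shows that regular acceptance has probability at most $C(1+|u|)^{-\kappa}$. Irregular pairs have total mass $o(T^{-1/2})$. If $u$ is fixed and the parameter tends to $\phi\in\mathcal M$, then by (12) the acceptance probability tends to
$$\psi(\phi,u)=P\{|u+v(\phi)^{1/2}W|\le r\,k(\phi)\}.$$

Use a finite partition of unity, and local coordinates whose first component is $b_1$. For bounded continuous $F$, dominated convergence yields
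$$\sqrt T\,E_Q[F(\phi,u);\text{ accept}]\to\int_{\mathcal M}\frac{\pi(\phi)}{\|\nabla b_1(\phi)\|}\int F(\phi,u)\,\psi(\phi,u)\,du\,d\phi,$$
where the outer integral is with respect to surface measure. Finally, $\psi(\phi,\cdot)$ is $2rk(\phi)$ times the density of $v(\phi)^{1/2}W+rk(\phi)U$. Normalization completes the proof. ∎

The integrated score is therefore consistent for $\phi_1$ if and only if $\phi_1$ is constant on $\mathcal M$. Injectivity of $b$ does not ensure this.

Even when the auxiliary model is the true model, the limit as $r\to0$ is a scale mixture of normals that depends on the prior for the other parameters. It is Gaussian only if $v$ is constant almost everywhere on $\mathcal M$. This makes precise, for the integrated score, the loss of accuracy from marginal summaries studied by Drovandi *et al.* (2024). Matching $\tilde\beta_1$ itself gives the same theorem with $k$ replaced by one, so here the score and the MLE can differ at first order.

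## 4 Application to two state space models

### 4.1 Case 1: Linear Gaussian model

Consider the stationary model
$$y_t=x_t+e_t,\qquad x_t=\phi x_{t-1}+(1-\phi^2)^{1/2}v_t,$$
with independent standard normal errors and $\Phi$ a compact interval in $(-1,1)$. Its autocovariances are $\gamma_0=2$ and $\gamma_k=\phi^{|k|}$ for $k\ne0$. The auxiliary model is a Gaussian AR(1) with unit innovation variance and $\mathcal B=[-1,1]$. Omitting a term free of $\beta$,
$$\ell(z;\beta)=\beta\hat\gamma_1-\tfrac12\beta^2\hat\gamma_0,\qquad\hat\gamma_k=T^{-1}\sum_{t<T}z_tz_{t+k}.$$

Here $\ell_\infty=\beta\phi-\beta^2$, $b(\phi)=\phi/2$ and $H_0=2$, so (A2), (A3) and (R) hold. The $\hat\gamma_k$ are Gaussian quadratic forms with bias and variance $O(1/T)$, which gives (A1) for all $\kappa$.

For (A6), simulate at $\phi_T+u/\sqrt T$ with common errors. The Kullback–Leibler divergence between the laws of the state paths is $O(u^2)$. The state and its first two derivatives in $\phi$ are linear processes with uniformly geometrically decaying coefficients. Hence $\partial_\phi\hat\gamma_k\to\partial_\phi\gamma_k$ uniformly near $\phi_0$, and $a(\beta)=\beta$.

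The same expansion and the central limit theorem for sample autocovariances give (A5), with $G=1/2$ and $g=0$. Bartlett's formulae (Brockwell and Davis, 1991, Chapter 7) give
$$V=\frac{4-3\phi_0^2}{4(1-\phi_0^2)},\qquad w=\frac12\sum_{k\in\mathbb Z}\Big(\gamma_k\gamma_{k+1}-\frac{\phi_0}2\gamma_k^2\Big)=\frac{\phi_0(2-\phi_0^2)}{2(1-\phi_0^2)}.$$
Since $\lambda^2/\mathcal I=w^2/V$, Theorem 2 yields
$$\sqrt T\,\|\Pi_S-\Pi_M\|_{TV}\ \xrightarrow{P}\ \frac{|\phi_0|(2-\phi_0^2)}{\sqrt{2\pi(1-\phi_0^2)(4-3\phi_0^2)}}.$$
The limit is positive whenever $\phi_0\ne0$, so the order $T^{-1/2}$ cannot be improved. It grows without bound as the state approaches a unit root.

### 4.2 Case 2: Heston stochastic volatility model

Let returns and their stationary variance follow
$$r_t=\sqrt{x_t}\,\epsilon_t,\qquad dx_t=(\delta-\alpha x_t)\,dt+\sigma_v\sqrt{x_t}\,dW_t,$$
where the $\epsilon_t$ are independent standard normal variables, independent of the variance process. The parameter $\phi=(\alpha,\delta,\sigma_v)$ ranges over a compact subset of $(0,\infty)^3$ on which $2\delta\ge\sigma_v^2$.

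To the squared returns $z_t=r_t^2$ we fit a stationary Gaussian AR(1) observed with noise, whose likelihood is given by the Kalman filter. Its parameter $\beta=(\mu,\rho,\sigma_x^2,\sigma_e^2)$ consists of the mean, the autoregressive coefficient, the state variance and the noise variance. The first two moments of $z$ equal those of the auxiliary model at
$$b(\phi)=\Big(\frac\delta\alpha,\ e^{-\alpha},\ \frac{\sigma_v^2\delta}{2\alpha^2},\ \frac{2\delta^2+\sigma_v^2\delta}{\alpha^2}\Big).\tag{13}$$
Let $\mathcal B\subset\mathbb R\times(0,1)\times(0,\infty)^2$ be a compact box containing $b(\Phi)$ in its interior.

**Proposition 2.** *At every interior $\phi_0$, this model satisfies (A1) for all $\kappa$, together with (A2)–(A6) and (R).*

The proof is in the Appendix. For this model, the unscreened score rule is consistent at every polynomially decreasing tolerance, and its posterior is asymptotically Gaussian when that tolerance is $o(T^{-1/2})$. For any $\varepsilon_T=o(T^{-1/2})$, the Newton rule disagrees with the MLE rule on a fraction $O_P(\varepsilon_T+T^{-k})$ of the selected draws, for every $k$.

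## 5 Conclusions and Discussion

Relative to the auxiliary MLE, the score favours simulated series whose auxiliary likelihood is less sharply curved. For the joint score this changes the posterior at order $T^{-1/2}$, unless $\lambda=0$, and rescaling by the simulated Hessian removes the change. For the integrated score, the curvature varies across accepted draws even in the limit, and consistency requires more than an injective binding function.

The limits of these results are as follows. Theorem 2 uses non-random tolerances and weights, and Theorem 3 assumes concavity. We have verified the conditions for a Kalman filter likelihood, but not for the unscented filter used by Martin *et al.* (2014). Section 4.1 also suggests that the two joint rules may differ at first order near a unit root, a case that we leave open.

## Appendix: Proof of Proposition 2

*The auxiliary likelihood.* Put
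$$D_\rho(\omega)=1+\rho^2-2\rho\cos\omega,\qquad f_\beta=\sigma_e^2+\sigma_x^2(1-\rho^2)/D_\rho.$$
Let $\gamma_k(\beta)$ and $c_k(\beta)$ be the Fourier coefficients of $f_\beta$ and $1/f_\beta$. By analyticity, their $C^3(\mathcal B)$ norms decay geometrically in $|k|$.

The auxiliary covariance matrix is $C_T=\sigma_e^2I+\sigma_x^2R$, where $R^{-1}$ is tridiagonal. Thus
$$C_T^{-1}=R^{-1}(\sigma_e^2R^{-1}+\sigma_x^2I)^{-1}.$$
The inverse of a positive definite tridiagonal matrix decays geometrically away from the diagonal, with constants depending only on its extreme eigenvalues (Demko *et al.*, 1984). This decay passes to $C_T^{-1}$ and to its derivatives, which are sums of products of such matrices.

Let $\Psi=(c_{i-j})_{i,j\le T}$. Then
$$C_T^{-1}-\Psi=C_T^{-1}(I-C_T\Psi),\qquad(I-C_T\Psi)_{ij}=\sum_{k\notin[1,T]}\gamma_{i-k}c_{k-j}.$$
The $C^3$ norms of the entries of $C_T^{-1}-\Psi$ therefore have a bounded sum. Insert this in $\partial\log\det C_T=\operatorname{tr}(C_T^{-1}\partial C_T)$ and integrate from $\sigma_x^2=0$, where the bounds remain valid. This gives $\log\det C_T=(T/2\pi)\int\log f_\beta+O(1)$ in $C^3$, with integrals taken over $[-\pi,\pi]$.

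Write $\bar z$ for the sample mean and $M_k=T^{-1}\sum_{t\le T-k}z_tz_{t+k}$. Up to a constant,
$$\ell(z;\beta)=-\frac1{4\pi}\int\log f_\beta+\frac{2\mu\bar z-\mu^2}{2f_\beta(0)}-\frac12\sum_{k\in\mathbb Z}c_k(\beta)M_{|k|}+\mathrm{rem}.\tag{14}$$
The remainder is a quadratic polynomial in $z$ whose coefficients have $C^3$ norms summing to $O(1/T)$. Replacing sample moments by population moments, and writing $b=b(\phi)$, we obtain
$$\ell_\infty(\phi;\beta)=-\frac1{4\pi}\int\Big(\log f_\beta+\frac{f_b}{f_\beta}\Big)-\frac{(b_1-\mu)^2}{2f_\beta(0)},\tag{15}$$
which is smooth in both arguments.

*Conditions (A1) and (A5).* The variance process is reversible with respect to its gamma law, and its generator has the Laguerre spectrum $\{-n\alpha:n\ge0\}$. Its strong mixing coefficient at lag $n$, and hence that of $z$, is at most $e^{-n\alpha}$. All moments of $z_t$ are bounded uniformly over $\Phi$.

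For a geometrically mixing sequence with bounded moments of all orders, a centred sum of $n$ terms has $L^\kappa$ norm at most $C\sqrt n$. The constant depends only on $\kappa$ and those bounds (Doukhan, 1994, Section 1.4). Split the sum defining $M_k$ into residue classes modulo $k+1$. This gives
$$\|\bar z-Ez_0\|_{L^\kappa}\le C/\sqrt T,\qquad\|M_k-Ez_0z_k\|_{L^\kappa}\le C(k+1)/\sqrt T.$$
Together with (14), these bounds prove (A1).

The gamma law and the noncentral chi-squared transitions are continuous in $\phi$, so all joint moments are continuous too. The estimates in Bernstein's blocking argument depend only on the moment and mixing bounds. That argument gives a central limit theorem for $(\bar z,M_0,\dots,M_k)$ along $\phi_T$, with limiting covariance free of $h$. The tail of the series in (14) is uniformly negligible. Hence $\sqrt T\{\ell-\ell_\infty(\phi_T;\cdot)\}$ converges in $C^3$ to a centred Gaussian element whose law does not depend on $h$. Given (A2), proved next, Taylor expansion of the first-order condition and of $\hat H$ yields (A5).

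*Conditions (A2), (A3) and (R).* The autocovariances $(\sigma_x^2+\sigma_e^2,\ \sigma_x^2\rho,\ \sigma_x^2\rho^2)$ determine $(\rho,\sigma_x^2,\sigma_e^2)$ smoothly. Thus $f_\beta$ identifies these three parameters, and its three partial derivatives are linearly independent.

Since $s-1-\log s>0$ for $s\ne1$, (15) has the unique maximizer $b$. With a dot denoting a directional derivative, minus its second derivative there is
$$\frac1{4\pi}\int(\dot f/f_b)^2+\frac{\dot\mu^2}{f_b(0)}>0.$$
This proves (A2). The first three coordinates of (13) determine $\phi$ smoothly, which proves (A3).

For (R) we use an argument in the style of Åström and Söderström (1974). Suppose that the gradient of (15) vanishes at $\beta$. Then $\mu=b_1$, and $\int(f_b-f_\beta)\dot f/f_\beta^2=0$ in every direction. The derivatives $\dot f$ fill the three-dimensional space of functions $P(\cos\omega)/D_\rho^2$, with $P$ a polynomial of degree at most two. Moreover, $f_b-f_\beta=P_*(\cos\omega)/(D_\rho D_{b_2})$ for such a polynomial $P_*$. Choosing $P=P_*$ gives
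$$\int\frac{P_*(\cos\omega)^2}{D_\rho^3\,D_{b_2}\,f_\beta^2}\,d\omega=0.$$
Thus $P_*=0$ and $b=\beta$, which proves (R).

*Conditions (A6) and (A4).* Let $v_t\in\mathbb R^4$ be a fixed bounded continuous function of $(x_{t-n},\dots,x_{t+n})$, to be chosen below. For large $T$, set
$$z_t(u)=z_t\big(1+u'v_t/\sqrt T\big).$$
Given the states, this rescales the variances of $T$ independent Gaussian returns by factors $1+O(\|u\|/\sqrt T)$. The Kullback–Leibler divergence is $O(\|u\|^2)$, so the total variation requirement holds.

Differentiate (14) in $u$ and apply the law of large numbers, using the mixing and moment bounds above. The required convergence holds with $a(\beta)=E_{\phi_0}[v_0Y(\beta)]$, where
$$Y(\beta)=x_0\Big\{\frac{\mu}{f_\beta(0)}-3c_0(\beta)x_0-\sum_{k\ne0}c_k(\beta)x_k\Big\}.$$
Here we have used $E[z_0^2\mid x]=3x_0^2$ and $E[z_0z_k\mid x]=x_0x_k$ for $k\ne0$.

Suppose that a directional derivative $\dot Y(\beta_0)$ vanishes almost surely. We have $x_0>0$, and the sequence $x_t$ has a spectral density bounded away from zero. Hence $\dot c_k=0$ for every $k$, and then $\dot\mu=0$, so the direction is zero. The matrix $E[\nabla Y(\beta_0)\nabla Y(\beta_0)']$ is therefore positive definite.

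Bounded continuous functions of finitely many states are dense in $L^2$. We can thus choose $v_0$ so close to $\nabla Y(\beta_0)$ that $\nabla a(\beta_0)=E[v_0\nabla Y(\beta_0)']$ is nonsingular. This proves (A6), and (A4) follows from Lemma 2. ∎
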